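# When a Constant Number of Recalculations Gives Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many times a learner on i.i.d. data must change its solution to achieve optimal regret, when it may use the data to decide when to do so. For every learnable class of binary classifiers and every fixed budget of $n$ recalculations, the minimax agnostic regret is $\Theta(T^{1/(2-2^{-n})})$ if $n$ is smaller than the Littlestone dimension $d$ of the class, and $\Theta(\sqrt T)$ otherwise. The same dichotomy holds for a broad family of losses. For multiclass classification the threshold is the bandit Littlestone dimension, although all labels are observed. In the binary case, $4d$ recalculations over an infinite horizon suffice to match, up to an absolute constant, the worst-case guarantee of recalculating in every round. With high probability, the last solution is then at least as good as every member of the class.

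**Keywords:** Regret minimization · Recalculation schedules · Littlestone dimension

## 1 Introduction

Replacing a deployed solution is often costly, so a learner that receives a stream of data would like to do it rarely. Austhof and Reyzin [3] call such a change a recalculation. They start from a black box whose expected per-round regret is $O(1/t^\varepsilon)$ after $t$ i.i.d. examples. Their Theorem 1 gives a schedule of $n$ recalculations whose cumulative regret over $T$ rounds is $O(nT^{(1-\varepsilon)/(1-\varepsilon^{n+1})})$. In agnostic learning $\varepsilon=1/2$, and the exponent is $1/(2-2^{-n})$. It approaches the optimal value $1/2$ but never reaches it.

Schedules of this kind also appear in work on switching costs [4], and the same exponents govern stochastic bandits with few batches or switches [9,13,17]. Logarithmically many switches suffice for i.i.d. convex losses [16], and update times imposed from outside are studied in [14]. A learner that sees all the data, however, can wait for evidence that a change is needed. We ask for which problems this helps, and by how much.

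We work with a countable set $X$ of contexts, a set $A$ of $k\ge2$ actions, a finite set $Y$ of outcomes, and a loss $\ell:A\times Y\to[0,1]$. A **solution** is any map $h:X\to A$. Examples are drawn independently from an arbitrary unknown distribution $D$ on $X\times Y$, and $h$ has risk $L(h)=\mathbb E\,\ell(h(x),y)$. We compete with a class $\mathcal H$ of at least two solutions and write $L^*=\inf_{f\in\mathcal H}L(f)$.

In round $t$, a possibly randomized learner that has seen $t-1$ examples holds a solution $h_t$, which need not belong to $\mathcal H$. A round with $h_t\ne h_{t-1}$ is a **recalculation**. Only these changes are charged, and computation is free. A learner has **budget** $n$ if it never recalculates more than $n$ times. The **minimax regret** is

$$\mathcal R(T,n)=\inf_{\text{learners with budget }n}\ \sup_D\ \mathbb E\sum_{t=1}^T\bigl(L(h_t)-L^*\bigr).$$

For a distribution $p$ on $Y$, let $r_p(a)=\mathbb E_p\ell(a,y)-\min_b\mathbb E_p\ell(b,y)$. We call $S_p=\{a:r_p(a)=0\}$ a **Bayes set**, and we make two assumptions on the loss.

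- **(A1)** Every singleton is a Bayes set.
- **(A2)** All actions tie under some distribution $p_0$ of full support.

These hold for the 0–1 loss with any finite number of labels, for the Hamming loss, and for cost-sensitive classification with $Y=\{0,1\}^A$.

The **capacity** of a family $\mathcal G$ of solutions is the maximum over $\theta$ of the VC dimension of the sets $\{(x,y):\ell(g(x),y)>\theta\}$, $g\in\mathcal G$. We assume that $\mathcal H$ has finite capacity $v$. For binary classification $v$ is the VC dimension, so this just says that $\mathcal H$ is learnable.

Suppose $\mathcal G$ has capacity at most $w$, with $w\ge1$. Let $\hat L$ be the empirical risk on $s$ examples, and let $\xi=\sup_{\mathcal G}|\hat L-L|$. The VC bound, integrated over $\theta$, and the bounded differences inequality [8, Chaps. 2–4] give an absolute constant $C_0$ with

$$\mathbb E\,\xi\le C_0\sqrt{w/s},\qquad \Pr\bigl(\xi>C_0\sqrt{w/s}+z\bigr)\le e^{-2sz^2}\quad(z\ge0).\tag{1}$$

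In particular, empirical risk minimization is a black box with $\varepsilon=1/2$.

The answer to our question depends on one number. For $V\subseteq\mathcal H$, let $V_{x,S}=\{f\in V:f(x)\in S\}$. Set $\dim\emptyset=-1$, and $\dim V\ge0$ for nonempty $V$. For $j\ge0$, set $\dim V\ge j+1$ if there is a context $x$ such that every action lies outside some Bayes set $S$ with $\dim V_{x,S}\ge j$. We write $d=\dim\mathcal H$, which may be infinite.

This is the set Littlestone dimension of Raman, Subedi and Tewari [15], applied to the Bayes sets. For binary classification it is the Littlestone dimension [11]. For the multiclass 0–1 loss every nonempty set is a Bayes set, and $d$ is the bandit Littlestone dimension [6].

Our main result (Theorem 1) is that for every class and every fixed $n$,

$$\mathcal R(T,n)=\begin{cases}\Theta\bigl(T^{1/(2-2^{-n})}\bigr)&\text{if } n<d,\\[2pt] \Theta\bigl(\sqrt T\bigr)&\text{if } n\ge d.\end{cases}\tag{2}$$

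Thus no learner improves on the exponent of [3] until the budget reaches $d$, and at that point the regret becomes optimal. The threshold is still exactly $d$ when there is no horizon (Theorem 2). For binary classification, a budget of $4d$ also gives the optimal dependence on $v$ (Theorem 3). When $d$ is infinite, the required budget is $(1+o(1))\log_2\log_2T$ (Theorem 4).

The closest earlier result is due to Malliaris and Moran [12]. Building on [11], they show that for *realizable* i.i.d. data, learning with a bounded number of mind changes characterizes Littlestone classes. There, a single wrong prediction refutes a hypothesis. With arbitrary noise this is no longer so, and the best hypotheses can be nearly tied at every scale. Indeed, the related notion of global stability is attainable in the agnostic setting only for finite classes [5]. Hanneke and Moran [10] classify the distribution-dependent rates of agnostic learning, a question that places no budget on changes. To our knowledge, optimal agnostic regret with a bounded number of changes was not previously known for infinite Littlestone classes.

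## 2 Warm up

We first show how a learner can avoid resolving a near tie. Consider binary classification on an infinite $X$, where $\mathcal H$ consists of the indicators of sets with at most one point. Here $d=1$. Let $\sigma(x)=D(x,1)-D(x,0)$ be the decrease in risk from labeling $x$ with 1 instead of 0.

**Proposition 1.** *Suppose $|\hat\sigma(x)-\sigma(x)|\le\Delta$ for all $x$, and let $x_1$ maximize $\hat\sigma$. If $\hat\sigma(x_1)<5\Delta$, the all-zero solution has risk at most $L^*+6\Delta$. Otherwise, $\hat\sigma$ and $\Delta$ determine a solution of risk at most $L^*$.*

*Proof.* We have $\sup_x\sigma(x)\le\hat\sigma(x_1)+\Delta$, which gives the first claim. Now let $\hat\sigma(x_1)\ge5\Delta$. If every other estimate is below $\hat\sigma(x_1)-2\Delta$, the indicator of $x_1$ is optimal in $\mathcal H$. If some $x_2\ne x_1$ has $\hat\sigma(x_2)\ge\hat\sigma(x_1)-2\Delta$, then

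$$\sigma(x_1)+\sigma(x_2)\ge2\hat\sigma(x_1)-4\Delta\ge\hat\sigma(x_1)+\Delta .$$

So the indicator of $\{x_1,x_2\}$ is at least as good as every member of $\mathcal H$. □

The learner can therefore hold the all-zero solution while $\Delta$ shrinks and recalculate just once. We will extend this idea to all classes. When the current solution is noticeably bad, either the remaining candidates have smaller dimension, or they can be combined into a solution that beats them all.

## 3 Too Few Recalculations

We begin with the lower bounds. The separation of time scales follows the lower bounds for batched bandits [9,13], and we arrange the scales along a Littlestone tree. Implicit constants in this section depend only on $\ell$.

For each Bayes set, fix one distribution $p$ that produces it. Let $\rho\in(0,1]$ be a lower bound on all positive values $r_p(a)$ for these distributions, and on all values $p_0(y)$.

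Fix $n<d$ and integers $1=t_0\le t_1\le\dots\le t_{n+1}$. The definition of $d$ gives a complete $k$-ary tree of depth $n+1$. Each internal node $u$ has a context $x_u$. The edge to its child $ua$ has one of our fixed distributions $p_{ua}$, whose Bayes set excludes the action $a$. For each path from the root, some $f\in\mathcal H$ satisfies $f(x_u)\in S_{p_{ua}}$ on all edges of the path. Put

$$q=(2k)^{-(n+1)},\qquad \gamma_j=\frac q2\sqrt{\frac{\rho q}{t_j}} .$$

We attach a distribution $D_u$ to every node. At the root, $x$ is uniform over the contexts in the tree and $y\sim p_0$ is independent of $x$. For $u$ at depth $j$, let

$$D_{ua}=(1-\gamma_j)D_u+\gamma_j\,(\delta_{x_u}\otimes p_{ua}).$$

A member of $\mathcal H$ that is consistent with the path to a node is optimal for every component of that node's mixture. Hence no solution has risk below $L^*$ under any of these distributions. Under $D_{ua}$, a solution with $h(x_u)=a$ has risk at least $L^*+\rho\gamma_j$.

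The tree has at most $k^{n+1}$ contexts and $\gamma_j\le1/2$. So all these distributions have the same support, and every atom has mass at least $\rho q$. It follows that $\mathrm{KL}(D_{ua}\|D_u)\le\chi^2(D_{ua}\|D_u)\le\gamma_j^2/(\rho q)$. By Pinsker's inequality,

$$\mathrm{TV}\bigl(D_{ua}^{\otimes t},D_u^{\otimes t}\bigr)\le q/2\qquad\text{for all } t\le t_j.\tag{3}$$

**Lemma 1.** *For every learner with budget $n<d$, there are $j\le n$ and a node distribution under which, with probability at least $q/2$, the learner holds a solution of risk at least $L^*+\rho\gamma_j$ throughout rounds $t_j,\dots,t_{j+1}$.*

*Proof.* Suppose not, and let $q_j=(2k)^{-j}$. We show by induction that for each $j\le n+1$ there is a node $u$ of depth $j$ such that, under $D_u$, the learner has recalculated at least $j$ times by round $t_j$ with probability at least $q_j$. This is trivial for $j=0$.

Given such a node with $j\le n$, there is an action $a$ for which the event

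$$E=\{\text{at least $j$ recalculations by round $t_j$, and } h_{t_j}(x_u)=a\}$$

has probability at least $q_j/k=2q_{j+1}$. By (3), its probability under $D_{ua}$ is at least $2q_{j+1}-q/2$. By our supposition, the probability under $D_{ua}$ that $E$ occurs and the solution stays unchanged through round $t_{j+1}$ is less than $q/2$. So the learner has recalculated at least $j+1$ times by round $t_{j+1}$ with probability at least $2q_{j+1}-q\ge q_{j+1}$.

The claim for $j=n+1$ contradicts the budget. □

**Proposition 2.** *For every $n$ we have $\mathcal R(T,n)=\Omega(\sqrt T)$. If $n<d$, then*

$$\mathcal R(T,n)\ge e^{-O(n+1)}\,T^{1/(2-2^{-n})}.$$

*Proof.* Take a context $x$ at which two members of $\mathcal H$ choose different actions $a$ and $b$. Let $p_a,p_b$ be the fixed distributions with Bayes sets $\{a\},\{b\}$, and let $\gamma=\frac14\sqrt{\rho/T}$. Put all mass on $x$, and draw $y$ from either $(1-\gamma)p_0+\gamma p_a$ or $(1-\gamma)p_0+\gamma p_b$.

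As in (3), each law of $T$ outcomes is within total variation distance $1/4$ of $p_0^{\otimes T}$. So in each round, the two probabilities of choosing a suboptimal action sum to at least $1/2$. One of the two regrets is therefore at least $\rho\gamma T/4$, which proves the first claim.

For the second, let $R=T^{1/(2-2^{-n})}$. If $R^{2^{-n}}<2$, then $R^2<2T$ and the first claim suffices. Otherwise, let $\tau_j=R^{2-2^{1-j}}$ and $t_j=\lceil\tau_j\rceil$. Then $t_0=1$, $t_{n+1}=T$, and $\tau_{j+1}=R\sqrt{\tau_j}\ge2\tau_j$ for $j\le n$. Under the node distributions no round has negative regret, so Lemma 1 gives regret at least

$$\frac q2\,\rho\gamma_j\,(t_{j+1}-t_j+1)\ \ge\ \frac{\rho q^2\sqrt{\rho q}}{4}\cdot\frac{\tau_{j+1}/2}{\sqrt{2\tau_j}}\ =\ e^{-O(n+1)}R .\qquad\square$$

## 4 A Constant Budget of Recalculations

We now show that $d$ recalculations suffice. We first isolate the property behind the warm-up. For a distribution $\pi$ on solutions, write $L(\pi)=\mathbb E_{f\sim\pi}L(f)$.

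Let $K\ge1$ and $w\ge\max\{v,1\}$. An **$(n,K,w)$-ranking** assigns to every nonempty $V\subseteq\mathcal H$ a rank in $\{0,\dots,n\}$ and a solution $h_V$, subject to two conditions.

- **(R1)** Rank is monotone under inclusion, and $V=\{h_V\}$ whenever $V$ has rank 0.
- **(R2)** If $V'\subseteq V$ has the same rank as $V$, then there are a finitely supported distribution $\pi$ on $V'$ and a finite family $\mathcal G$ of capacity at most $w$ such that, for every $D$,

$$L(h_V)-L(\pi)\le K\Bigl(L(\pi)-\min_{g\in\mathcal G}L(g)\Bigr).\tag{4}$$

Inequality (4) says that if $h_V$ is worse than $\pi$, then some member of $\mathcal G$ is better than $\pi$ by a proportional amount.

**Lemma 2.** *Suppose $\mathcal H$ has an $(n,K,w)$-ranking. Then the following hold with an absolute constant $C$.*

*(a) $\mathcal R(T,n)\le CK\sqrt{wT}$ for every $T$.*

*(b) For every $\delta\in(0,1)$ there is a learner with budget $n$ over the infinite horizon such that, for every $D$, with probability at least $1-\delta$,*

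$$L(h_t)-L^*\le CK\sqrt{\frac{w+\ln\ln t+\ln(1/\delta)}{t}}\qquad\text{for all }t\ge4 .$$

*Proof.* For $i\ge1$, epoch $i$ consists of rounds $2^i,\dots,2^{i+1}-1$. We split its examples into two halves of size $s_i=2^{i-1}$, with empirical risks $\hat L$ and $\tilde L$. Its tolerance is

$$\Delta_i=C_0\sqrt{w/s_i}+\sqrt{\beta_i/s_i},$$

where $\beta_i\ge0$ is chosen below. The learner starts with $V=\mathcal H$ and holds $h_V$. At the end of each epoch $i$, unless it has already stopped, it performs the following review.

1. Let $\lambda=\min_{f\in V}\hat L(f)$ and $V'=\{f\in V:\hat L(f)\le\lambda+2\Delta_i\}$. If $V'$ has smaller rank than $V$, replace $V$ by $V'$.
2. If $V$ has rank 0, stop and hold $h_V$ forever.
3. Otherwise, take $\pi$ and $\mathcal G$ from (R2) for the sets $V'\subseteq V$, which now have equal rank. If some $g\in\mathcal G$ has $\tilde L(g)\le\lambda-2\Delta_i$, stop and hold $g$ forever.
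4. Otherwise, hold $h_V$ during the next epoch.

The minimum in step 1 exists because $\hat L$ takes finitely many values. The solution changes only when the rank drops or the learner stops in step 3. The latter happens at most once, and only while the rank is positive. Hence there are at most $n$ recalculations.

Let $\xi_i$ be the larger of $\sup_{\mathcal H}|\hat L-L|$ and $\sup_{\mathcal G}|\tilde L-L|$, where a term is zero if its step is not reached. The family $\mathcal G$ is chosen independently of the second half of the epoch, so (1) applies to both terms. Put $Z_i=\max\{\xi_i-\Delta_i,0\}$ and $Z=\sum_iZ_i$. Then $\Pr(Z_i>z)\le2e^{-2\beta_i-2s_iz^2}$ for $z\ge0$, and so

$$\Pr(Z_i>0)\le2e^{-2\beta_i},\qquad \mathbb E Z_i\le 2e^{-2\beta_i}/\sqrt{s_i}.\tag{5}$$

We first check that step 1 raises $\inf_VL$ by at most $2Z_i$. Suppose it discards $f$. The empirical minimizer $\hat f$ is kept, and

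$$L(\hat f)\le\lambda+\xi_i<\hat L(f)-2\Delta_i+\xi_i\le L(f)+2Z_i .$$

Consequently, a solution adopted in step 2 has risk at most $L^*+2Z$. It also follows that in review $i$,

$$\lambda\le L^*+2\sum_{j<i}Z_j+\xi_i.\tag{6}$$

A solution adopted in step 3 has risk at most $\lambda-2\Delta_i+\xi_i$. By (6), this too is at most $L^*+2Z$.

If the learner reaches step 4, then

$$L(\pi)\le\lambda+2\Delta_i+\xi_i\qquad\text{and}\qquad\min_{\mathcal G}L\ge\lambda-2\Delta_i-\xi_i .$$

So (4) gives $L(h_V)\le\lambda+(2K+1)(2\Delta_i+\xi_i)$. Using (6) and $\xi_i\le\Delta_i+Z$, we conclude that in all cases

$$L(h_t)-L^*\le10K(\Delta_i+Z)\qquad\text{for every $t$ in epoch $i+1$.}\tag{7}$$

For (a), we review only the epochs that end before round $T$. We take $\beta_i=\ln(T/s_i)$, in the manner of Audibert and Bubeck [1]. By (5),

$$\mathbb EZ\le\sum_i2s_i^{3/2}/T^2=O(1/\sqrt T).$$

Since the $s_i$ grow geometrically and are at most $T$,

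$$\sum_i2^{i+1}\Delta_i=4\sum_i\sqrt{s_i}\Bigl(C_0\sqrt w+\sqrt{\ln(T/s_i)}\Bigr)=O(\sqrt{wT}).$$

Summing (7) and adding 3 for the first three rounds proves (a).

For (b), take $\beta_i=\ln(2i/\delta)$. By (5), $Z=0$ except with probability $\sum_i\delta^2/(2i^2)\le\delta$. A round $t$ in epoch $i+1$ has $s_i>t/8$ and $i\le\log_2t$, so (7) gives the claim. □

It remains to construct a ranking. We take $h_V$ to be the prediction of Littlestone's standard optimal algorithm [11], in its set-valued form [15]. Its usual analysis needs a context at which the prediction is known to be wrong, and noisy data need not supply one. We use instead the fact that the dimension of a class is witnessed by boundedly many of its members.

**Lemma 3.** *If $d$ is finite, then $\dim$ is the rank of a $(d,K,w)$-ranking with $K=e^{O(d)}$ and $w=v+e^{O(d)}$. The implicit constants depend only on $\ell$.*

*Proof.* Say that $B\subseteq A$ *forces* an action $a$ if every Bayes set containing $B$ also contains $a$. We claim that there is a $\kappa\ge1$, depending only on $\ell$, such that whenever $B$ forces $a$,

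$$r_p(a)\le\kappa\sum_{b\in B}r_p(b)\qquad\text{for all }p.\tag{8}$$

The simplex of distributions on $Y$ is the union of the $k$ polytopes $\{p:a'\in S_p\}$, $a'\in A$. On each of them both sides of (8) are linear in $p$, so it suffices to check their finitely many vertices. If the sum vanishes at a vertex $p$, then $B\subseteq S_p$, and hence $r_p(a)=0$. A large enough $\kappa$ handles the other vertices, for all of the finitely many pairs $(B,a)$.

Let $\dim V=j\ge0$. Since $\dim V$ is not at least $j+1$, at each context $x$ we can choose an action $h_V(x)$ such that

$$\dim V_{x,S}<j\qquad\text{for every Bayes set }S\not\ni h_V(x).\tag{9}$$

Dimension is monotone by its definition. If $j=0$, then (9), applied to the singletons from (A1), shows that every $f\in V$ equals $h_V$. This proves (R1).

Next, every class of dimension at least $j$ has a subclass of dimension at least $j$ with at most $k^j$ members. This follows by induction: take the union of such subclasses for the $k$ restrictions in the definition.

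Suppose now that $V'\subseteq V$ has dimension $j$. Choose $W\subseteq V'$ of dimension $j$ and size $m\le k^d$, and let $\pi$ be uniform on $W$. At every $x$, the set $B(x)=\{f(x):f\in W\}$ forces $h_V(x)$. Otherwise some Bayes set $S\not\ni h_V(x)$ would satisfy $W\subseteq V_{x,S}$, contradicting (9).

Let $N_b(x)$ count the members of $W$ that choose $b$ at $x$. Partition $X$ into cells according to the values of $h_V(x)$ and $(N_b(x))_{b\in A}$. Let $\mathcal G$ consist of all solutions that are constant on cells. There are at most $k(m+1)^k$ cells, so $\mathcal G$ has capacity at most $\log_2|\mathcal G|=e^{O(d)}$.

Given $D$, let $p(x)$ be the law of $y$ conditioned on the cell that contains $x$. Let $g\in\mathcal G$ choose a best action for this law on each cell of positive probability. Since $h_V$ and the counts are constant on cells,

$$L(h_V)-L(g)=\mathbb E\,r_{p(x)}\bigl(h_V(x)\bigr),\qquad m\bigl(L(\pi)-L(g)\bigr)=\mathbb E\sum_bN_b(x)\,r_{p(x)}(b).$$

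The second identity shows that $L(g)\le L(\pi)$. Since $N_b(x)\ge1$ for $b\in B(x)$, inequality (8) gives

$$L(h_V)-L(\pi)\le L(h_V)-L(g)\le\kappa m\bigl(L(\pi)-L(g)\bigr).$$

This is (4) with $K=\kappa k^d$. □

**Theorem 1.** *Let the loss satisfy (A1) and (A2), and let $\mathcal H$ have finite capacity and at least two members. For every fixed $n\ge0$, the minimax regret is given by (2), with constants independent of $T$. In particular, $d$ is the least budget that achieves regret $O(\sqrt T)$.*

*Proof.* Proposition 2 gives both lower bounds. For $n\ge d$, Lemmas 2(a) and 3 give $\mathcal R(T,n)\le e^{O(d)}\sqrt{vT}$. For $1\le n<d$, the upper bound is Theorem 1 of [3], applied to empirical risk minimization with $\varepsilon=1/2$. For $n=0$ it is trivial. □

The same threshold applies to a learner that must run forever. Given a sequence $\alpha_t\to0$, say that a learner has **rate $\alpha_t$ with confidence $1-\delta$** if, for every $D$, with probability at least $1-\delta$ it satisfies $L(h_t)-L^*\le\alpha_t$ for all $t$.

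**Theorem 2.** *Under the assumptions of Theorem 1, if $d$ is finite, then for every $\delta>0$ some learner with budget $d$ has rate $O(\sqrt{\ln\ln t/t})$ with confidence $1-\delta$. With the same probability, its last solution has risk at most $L^*$. If $n<d$ and $\delta$ is small enough, no learner with budget $n$ has any rate with confidence $1-\delta$.*

*Proof.* The rate comes from Lemmas 2(b) and 3. The last solution is held for all large $t$, so its excess risk is bounded by a sequence that tends to zero.

For the converse, take $\delta<q/2$ and suppose a learner has rate $\alpha_t$. Since $\gamma_j$ does not depend on later times, we can choose each $t_{j+1}\ge t_j$ in turn so that $\alpha_{t_{j+1}}<\rho\gamma_j$. Lemma 1 then gives a contradiction. □

Our learner uses solutions outside $\mathcal H$. Theorem 1 also shows that this is necessary. Call a learner **proper** if it always holds a member of $\mathcal H$.

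**Corollary 1.** *For proper learners in binary classification, (2) holds with $d$ replaced by the dimension of the affine hull of $\mathcal H$ in $\mathbb R^X$. In particular, a proper learner can achieve regret $O(\sqrt T)$ with a constant budget if and only if $\mathcal H$ is finite.*

*Proof.* First let $\mathcal H$ be finite. By merging contexts that no member of $\mathcal H$ distinguishes, we may take $X$ to be finite. Proper learning is then an instance of our model with a single context, action set $\mathcal H$ and outcome set $X\times\{0,1\}$. The uniform distribution on the graph of $f$ verifies (A1), and the uniform distribution on all outcomes verifies (A2).

The loss vectors of the actions are the vertices of a polytope $P$, whose dimension is that of the affine hull of $\mathcal H$. Every Bayes set is the vertex set of a face of $P$. Conversely, the face that minimizes a linear functional $c$ is obtained by taking $p$ proportional to $p_0+\eta c$ for a small $\eta>0$.

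If $F$ is a face of positive dimension, every vertex of $P$ is missed by some facet of $F$. On the other hand, a face that misses a given vertex of $F$ meets $F$ in a proper face or not at all. By induction, $\dim$ agrees with geometric dimension on all faces, and Theorem 1 applies.

An affine space of dimension $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$. So if $\mathcal H$ is infinite, its restrictions to finite subsets of $X$ have unbounded affine dimension. The lower bound therefore holds for every $n$, and the schedule of [3] with empirical risk minimization matches it. □

## 5 Optimal Dependence on the Class

With a budget of exactly $d$, our regret bound carries a factor $e^{O(d)}$, and we do not know whether this is necessary. For binary classification, we now remove the factor by enlarging the budget to $4d$. Throughout this section $A=Y=\{0,1\}$ and $\ell$ is the 0–1 loss.

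The factor arose because, at a given context, only one member of $W$ might agree with $h_V$. We now ask for a constant fraction to agree. Say that $V$ **covers** $h$ if some finitely supported distribution $\pi$ on $V$ satisfies

$$\Pr_{f\sim\pi}\bigl(f(x)=h(x)\bigr)\ge1/10\qquad\text{for all }x\in X.$$

Set $\operatorname{rk}V\ge0$ for nonempty $V$. Set $\operatorname{rk}V\ge j+1$ if, for every solution $h$, some $V'\subseteq V$ with $\operatorname{rk}V'\ge j$ does not cover $h$.

The next proof uses weighted copies of the standard optimal algorithm, in the spirit of Auer and Long [2]. Related approximate versions of the Littlestone dimension appear in [12].

**Lemma 4.** *We have $\operatorname{rk}\mathcal H\le4d$.*

*Proof.* Suppose a finite nonempty class $W$ does not cover $h$. The contexts fall into finitely many types, according to which members of $W$ agree with $h$ on them. The minimax theorem for finite games therefore gives a finitely supported distribution $Q$ on $X$ with

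$$\Pr_{x\sim Q}\bigl(f(x)\ne h(x)\bigr)>9/10\qquad\text{for all }f\in W.\tag{10}$$

It follows that $W$ covers no solution that agrees with $h$ on the support of $Q$.

We first show, by induction on $j$, that every class of rank at least $j$ has a finite subclass of rank at least $j$. This is clear for $j=0$. If $\operatorname{rk}V\ge j+1$, then for each $h$ the induction hypothesis gives a finite $W_h\subseteq V$ of rank at least $j$ that does not cover $h$. By the preceding paragraph, $W_h$ covers nothing in some neighborhood of $h$ in the product topology. Since $\{0,1\}^X$ is compact, finitely many of these neighborhoods contain all solutions. The union of the corresponding $W_h$ has rank at least $j+1$.

It now suffices to bound $M$ when $V_0\subseteq\mathcal H$ is finite and has rank at least $M$. Let $\Phi(U)=2^{\dim U}$ for nonempty $U$, and $\Phi(\emptyset)=0$. At every context, at least one of the two restrictions of a nonempty $U$ has smaller dimension. Hence

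$$\Phi(U_{x,\{0\}})+\Phi(U_{x,\{1\}})\le\tfrac32\Phi(U).\tag{11}$$

We construct deterministic classes $V_0\supseteq\dots\supseteq V_M$ with $\operatorname{rk}V_i\ge M-i$, together with random classes $U_0\supseteq\dots\supseteq U_M$, where $U_0=V_0$. Given the law of $U_i$, inequality (11) lets us choose a deterministic solution $h$ such that

$$\mathbb E\,\Phi\bigl(\{f\in U_i:f(x)\ne h(x)\}\bigr)\le\tfrac34\,\mathbb E\,\Phi(U_i)\qquad\text{for every }x.$$

Choose $V_{i+1}\subseteq V_i$ of rank at least $M-i-1$ that does not cover $h$. Take $Q$ from (10) with $W=V_{i+1}$, draw $x\sim Q$ independently of earlier draws, and let $U_{i+1}=\{f\in U_i:f(x)\ne h(x)\}$.

A fixed $f\in V_M$ survives each of these independent draws with probability at least $9/10$. Therefore

$$(9/10)^M\le\Pr(U_M\ne\emptyset)\le\mathbb E\,\Phi(U_M)\le(3/4)^M2^d .$$

So $(6/5)^M\le2^d$. Since $(6/5)^4>2$, we get $M\le4d$. □

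**Theorem 3.** *Let $\mathcal H$ be a class of binary classifiers with VC dimension $v\ge1$ and finite Littlestone dimension $d$. There is an absolute constant $C$ such that $\mathcal R(T,4d)\le C\sqrt{vT}$ for all $T$. Moreover, for every $\delta\in(0,1)$ there is a learner with budget $4d$ over the infinite horizon such that, for every $D$, with probability at least $1-\delta$,*

$$L(h_t)-L^*\le C\sqrt{\frac{v+\ln\ln t+\ln(1/\delta)}{t}}\qquad\text{for all }t\ge4 .$$

*Proof.* By Lemmas 2 and 4, it suffices to show that $\operatorname{rk}$ is the rank of a $(4d,9,v)$-ranking.

If $\operatorname{rk}V=j$, then by definition some solution $h_V$ is covered by every $V'\subseteq V$ of rank $j$. Rank is monotone by definition. When $j=0$, every singleton in $V$ covers $h_V$, so $V=\{h_V\}$. This proves (R1).

For (R2), let $\pi$ witness that $V'$ covers $h=h_V$, and put

$$\varphi(x)=\Pr_{f\sim\pi}\bigl(f(x)\ne h(x)\bigr)\le9/10.$$

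For $\tau\in[0,9/10)$, let $g_\tau$ be $h$ with its labels flipped on $\{x:\varphi(x)>\tau\}$. These solutions form a finite family $\mathcal G$. Its capacity is at most 1 because the flipped sets are nested.

Let $\sigma(x)$ be the decrease in risk from flipping $h$ at $x$ alone. For $\tau$ uniform on $[0,9/10)$,

$$\mathbb E_\tau\bigl[L(h)-L(g_\tau)\bigr]=\frac{10}9\sum_x\sigma(x)\varphi(x)=\frac{10}9\bigl(L(h)-L(\pi)\bigr).$$

Rearranging gives $L(h)-L(\pi)=9\bigl(L(\pi)-\mathbb E_\tau L(g_\tau)\bigr)$, which implies (4) with $K=9$. □

For $T\ge v$, regret of order $\sqrt{vT}$ is unavoidable even without a budget. This follows from the standard lower bound on excess risk [7, Chap. 14], applied to $h_t$ at a uniformly random round. The budget in Theorem 3 also has the right order, even if we ask only for constant confidence and count recalculations on average.

**Proposition 3.** *In the setting of Theorem 3, a learner that has some rate $\alpha_t$ with confidence $3/4$ makes at least $d/8$ recalculations in expectation under some distribution.*

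*Proof.* Use the tree of Section 3 with $n=d-1$, so that $q=4^{-d}$. Choose each $t_{j+1}>t_j$ so that $\alpha_{t_{j+1}}<2^{-d}\rho\gamma_j$. Run the learner on the distribution of a uniformly random leaf, and let $u$ and $ua$ be the nodes at depths $j$ and $j+1$ on the path to that leaf.

If the data came from $D_u$, we would have $h_{t_j}(x_u)=a$ with probability exactly $1/2$. Applying (3) along the rest of the path, the true probability is at least $1/2-dq/2\ge3/8$.

Under the leaf distribution, such a solution has excess risk at least $2^{-d}\rho\gamma_j$. Unless the rate guarantee fails, it is replaced by round $t_{j+1}$. So each of the $d$ intervals $(t_j,t_{j+1}]$ contains a recalculation with probability at least $1/8$. Some leaf therefore forces at least $d/8$ recalculations in expectation. □

## 6 Budgets That Increase with T

We finish with the classes for which no constant budget suffices, such as thresholds on the rationals. For these, choosing the times from the data does not improve even the leading term of the budget.

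**Theorem 4.** *Under the assumptions of Theorem 1, a budget of $\lceil\log_2\log_2T\rceil$ achieves regret $O(\sqrt{vT})$ for $T\ge4$. If $d$ is infinite, every budget $n(T)$ that achieves regret $O(\sqrt T)$ satisfies*

$$n(T)\ge\log_2\log_2T-O(\log\log\log T).$$

*Proof.* For the upper bound, we adjust the doubly exponential schedule of [3,4] so that the regrets of its phases form a geometric series. Let $J=\lceil\log_2\log_2T\rceil$ and $\tau_j=T\,2^{-(2^j+j-1)}$. Then $\tau_0=T$ and $\tau_J\le1$. Switch to an empirical risk minimizer after $\lceil\tau_j\rceil$ examples, for $j=J,\dots,1$. By (1), the regret is at most

$$1+2C_0\sqrt v\sum_{j=0}^{J-1}\frac{\tau_j}{\sqrt{\tau_{j+1}}}=1+2C_0\sqrt{vT}\sum_{j=0}^{J-1}2^{1-j/2}=O(\sqrt{vT}).$$

For the lower bound, note that $1/(2-2^{-n})\ge1/2+2^{-n}/4$. By Proposition 2, regret $O(\sqrt T)$ therefore requires $2^{-n}\ln T=O(n+1)$. This gives the stated bound on $n$. □

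We note that Lemma 4 of [3] rules out optimal regret for schedules with $O(\log\log T)$ recalculations. The schedule above shows that this statement requires the implicit constant to be small enough.
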